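\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{con}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mati}{\tau_{\mathrm{mati}}^s}
\newcommand{\miati}{\tau_{\mathrm{miati}}^s}
\newcommand{\E}{\mathcal{E}}

\title{A Short Stability Proof for Networked Linear Observers\\
with Fast and Slow Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{observer} gave a derivative-input-to-state stability (DISS) bound for
an observer of a two-time-scale linear plant whose noisy outputs are sent over
a network. We give a short, self-contained proof under their hypotheses:
exponentially stable protocols, two matrix inequalities, upper bounds on the
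transmission intervals, and a small time-scale ratio $\epsilon$. Our Lyapunov
function increases at no transmission, so no dwell-time argument is needed. The
threshold on $\epsilon$, the gains and the decay rate in ordinary time are then
independent of the minimum transmission intervals. The bound is proved with two
corrections, both shown to be necessary: it accounts for the initially held
noise, and its decay rate per jump is of order $\epsilon$.
\end{abstract}

\noindent\textbf{Keywords:} networked control systems, observers, singular
perturbations, hybrid systems, input-to-state stability.

\section{Introduction}

In a networked control system (NCS) with two time scales, it is natural to
give the slow and the fast signals separate maximum allowable transmission
intervals (MATI). Such singularly perturbed NCS (SPNCS) have been studied by,
e.g., \citet{abdelrahim,heijmans,channel}. A recurring difficulty is that a
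slow transmission displaces the quasi-steady state of the fast variables. The
usual composite Lyapunov function can then jump upwards, and the increase has
to be recovered during the minimum allowable transmission interval (MIATI) that
follows. As \citet{channel} point out, this ties the admissible time-scale
ratio $\epsilon$ to the slow MIATI.

\citet{observer} considered observers for linear SPNCS with measurement noise.
Their main theorem bounds the estimation error in terms of the noise amplitude
and the derivative of the plant input, a DISS property in the sense of
\citet{angeli}. Its proof, the only one we know, follows the route just
described. It estimates the increase at a slow transmission by five terms,
balances it against the MIATI by solving a quadratic equation, treats the flow
with a $2\times2$ matrix inequality, and then follows the solution from one
slow transmission to the next. The final steps are referred to \citet{channel}.

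In this work, we remove the increase. The displacement of the quasi-steady
state caused by resetting the slow network error is at most a constant times
the \emph{drop} of the protocol's Lyapunov function $W_s$. Adding a multiple of
$W_s$ to the fast Lyapunov function therefore cancels it. The displacement
caused by the noise is removed by a change of variable. What remains is one
function $U$ that satisfies $U^+\le U$ at every transmission and a linear
differential inequality between transmissions.

The contribution is twofold. First, we obtain a shorter proof, which consists of
one lemma, used for both time scales, and the construction of $U$. Second, under
the same hypotheses on the protocols, observer gains and MATIs, the threshold on
$\epsilon$ and the bound in ordinary time no longer depend on the MIATIs. The
bound printed in \citet{observer} needs two corrections, concerning the
initially held noise and the decay rate per jump. Remark~\ref{rem:compare}
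states them, and Section~\ref{sec:examples} shows that no proof can avoid them.

Several ingredients are borrowed. The model and hypotheses are those of
\citet{observer}, who treat held noise as in \citet{scheres}. The Riccati weight
in Lemma~\ref{lem} is due to \citet{carnevale}, and weighted sums of slow and
fast Lyapunov functions are classical \citep[Section~11.5]{khalil}. Square roots
of quadratic Lyapunov functions were used for singularly perturbed impulsive
systems by \citet{rejeb}. Their dwell-time-free result needs jumps that strictly
contract the slow state, which is not the case here. Our cut-off at the noise
level is a form of the sublevel-set argument of \citet{sontag}. Charging a cost
to the drop of another quantity is the potential method of amortized analysis
\citep{tarjan}; we have not seen it applied to the jumps of an SPNCS.

\medskip\noindent\textbf{Notation:}
We write $(x,y)$ for stacked vectors, and $|\cdot|$ for the Euclidean norm and
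the induced matrix norm. Solutions and hybrid times $(t,j)$ are as in
\citet{goebel}, and a superscript $+$ marks the value after a jump. For an input
$u$, $\|u\|_{(t,j)}$ is the larger of the essential supremum of $|u|$ over flows
and its supremum over jump instants, up to $(t,j)$. The symbol $\star$ stands
for $s$ (slow) or $f$ (fast).

\section{Problem setting}\label{sec:setting}

Sections~\ref{sec:setting} and~\ref{sec:model} restate the model of
\citet{observer} in compact form.

\subsection{Plant and observer}

For a parameter $\epsilon>0$, the plant is
\begin{align*}
\dot x_p&=A_{11}x_p+A_{12}z_p+B_1u_s, & y_{p_s}&=C_{1s}x_p,\\
\epsilon\dot z_p&=A_{21}x_p+A_{22}z_p+B_2u_s, & y_{p_f}&=C_{2s}x_p+C_{2f}z_p.
\end{align*}
The sensors return $\tilde y_{p_s}=y_{p_s}+v_1$ and
$\tilde y_{p_f}=y_{p_f}+v_2$, where $v=(v_1,v_2)$ is noise. A hat denotes the
value of a signal at its latest transmission, held constant since then. The
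observer is
\begin{align*}
\dot x_o&=A_{11}x_o+A_{12}z_o+B_1\hat u_s+L_{1s}\nu_s+L_{1f}\nu_f,
 & y_{o_s}&=C_{1s}x_o,\\
\epsilon\dot z_o&=A_{21}x_o+A_{22}z_o+B_2\hat u_s+L_{2s}\nu_s+L_{2f}\nu_f,
 & y_{o_f}&=C_{2s}x_o+C_{2f}z_o,
\end{align*}
where $\nu_\star:=\hat{\tilde y}_{p_\star}-\hat y_{o_\star}$. Each entry of
$\hat y_{o_\star}$ is refreshed together with the matching entry of
$\hat{\tilde y}_{p_\star}$.

\subsection{Network}

Split the held measurements as $\hat{\tilde y}_{p_s}=\hat y_{p_s}+\hat v_1$ and
$\hat{\tilde y}_{p_f}=\hat y_{p_f}+\hat v_2$, and let
$\hat v:=(\hat v_1,\hat v_2)$. The network-induced errors are
\[
e_{y_\star}:=(\hat y_{p_\star}-y_{p_\star})-(\hat y_{o_\star}-y_{o_\star}),
\qquad e_s:=(e_{y_s},\hat u_s-u_s),\qquad e_f:=e_{y_f}.
\]
The counter $\kappa_\star$ records the number of transmissions of type $\star$.
At each of them, a protocol selects one output node as a function of
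$\kappa_\star$ and $\tilde e_{p_\star}:=\hat{\tilde y}_{p_\star}-\tilde y_{p_\star}$.
That node's entries of $e_{y_\star}$ are set to zero, and its entries of $\hat v$
are replaced by the current entries of $v$. The other entries of $e_{y_\star}$
and $\hat v$ are kept. A slow transmission also updates $\hat u_s$, through a
protocol of its own. The resulting update of $e_\star$ is written
$e_\star^+=h_\star(\kappa_\star,e_\star,\tilde e_{p_\star})$.

The slow MIATI and MATI are $0<\miati\le\mati$. The fast ones are
$\epsilon aT^*$ and $\epsilon T^*$, where $a\in(0,\frac12]$ and $T^*>0$ do not
depend on $\epsilon$.

\section{A hybrid model for the SPNCS}\label{sec:model}

\subsection{Change of coordinates}

Let $\delta_x:=x_o-x_p$ and $\delta_z:=z_o-z_p$. For $i=1,2$, put
\[
\bar A_{i1}:=A_{i1}-L_{is}C_{1s}-L_{if}C_{2s},\quad
\bar A_{i2}:=A_{i2}-L_{if}C_{2f},\quad
E_i:=[L_{is}\ \ B_i],\quad K_i:=[L_{is}\ \ L_{if}].
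\]
Then $\dot\delta_x$ (for $i=1$) and $\epsilon\dot\delta_z$ (for $i=2$) equal
$\bar A_{i1}\delta_x+\bar A_{i2}\delta_z+E_ie_s+L_{if}e_f+K_i\hat v$.
The matrix $\bar A_{22}$ is taken to be Hurwitz, as Condition~\ref{con} below
also requires. The deviation of $\delta_z$ from its quasi-steady state is
\[
\delta_y:=\delta_z-H_x\delta_x-H_ee_s-H_v\hat v,\qquad
[H_x\ \ H_e\ \ H_v]:=-\bar A_{22}^{-1}[\bar A_{21}\ \ E_2\ \ K_2].
\]
We also set
$[A_{11}^s\ \ A_{12}^s\ \ A_{13}^s]
:=[\bar A_{11}\ \ E_1\ \ K_1]+\bar A_{12}[H_x\ \ H_e\ \ H_v]$.

\subsection{Full order system}

The state $\xi$ of the hybrid system $\mathcal H$ consists of $\delta_x$, $e_s$,
$\delta_y$, $e_f$, $\hat v$, the counters, two clocks $\tau_s,\tau_f\ge0$, and
$x_p$, $z_p$, $\tilde e_{p_s}$, $\tilde e_{p_f}$. The last four evolve as in
Section~\ref{sec:setting} and affect the others only through the protocols.
During flows, $\hat v$ and the counters are constant, $\dot\tau_s=1$,
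$\epsilon\dot\tau_f=1$, and
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\delta_x&=A_{11}^s\delta_x+A_{12}^se_s+A_{13}^s\hat v
   +\bar A_{12}\delta_y+L_{1f}e_f,\\
\dot e_s&=(C_{1s}\dot\delta_x,\,-\dot u_s),\\
\epsilon\dot\delta_y&=\bar A_{22}\delta_y+L_{2f}e_f
   -\epsilon(H_x\dot\delta_x+H_e\dot e_s),\\
\epsilon\dot e_f&=C_{2f}(\bar A_{22}\delta_y+L_{2f}e_f)
   +\epsilon C_{2s}\dot\delta_x.
\end{aligned}
\end{equation}
At a transmission of type $\star$,
\begin{equation}\label{eq:reset}
(e_\star,\tau_\star,\kappa_\star)^+
=\big(h_\star(\kappa_\star,e_\star,\tilde e_{p_\star}),\,0,\,\kappa_\star+1\big).
\end{equation}
The corresponding triple of the other type and $\delta_x$ are unchanged,
$\hat v$ is updated as described above, and
\begin{equation}\label{eq:jump}
\delta_y^+=\delta_y-H_e(e_s^+-e_s)-J(\hat v^+-\hat v).
\end{equation}
The definition of $\delta_y$ gives $J=H_v$. The jump map of \citet{observer}
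keeps $\delta_y$ fixed at fast transmissions, which is the case
$J=H_v\operatorname{diag}(I,0)$; the two agree when $L_{2f}=0$. To cover both,
we let $J$ be any fixed matrix.

Slow and fast transmissions are allowed in $\mathcal D_s$ and $\mathcal D_f$,
respectively, and flow is allowed in
$\mathcal D_s\cup\mathcal D_f\cup\mathcal C_a\cup\mathcal C_b$, where
\begin{align*}
\mathcal D_s&:=\{\xi:\ \miati\le\tau_s\le\mati,\ \ aT^*\le\tau_f\le(1-a)T^*\},\\
\mathcal D_f&:=\{\xi:\ \epsilon aT^*\le\tau_s\le\mati-\epsilon aT^*,\ \
   aT^*\le\tau_f\le T^*\},\\
\mathcal C_a&:=\{\xi:\ \tau_s\le\epsilon aT^*,\ \
   \epsilon\tau_f\le\tau_s+\epsilon(1-a)T^*\},\\
\mathcal C_b&:=\{\xi:\ \epsilon aT^*\le\tau_s\le\mati-\epsilon(aT^*-\tau_f),\ \
   \tau_f\le aT^*\}.
\end{align*}
If $\epsilon T^*\le\mati$, every solution therefore satisfies
\begin{equation}\label{eq:clocks}
\tau_s\in[0,\mati],\qquad \tau_f\in[0,T^*].
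\end{equation}
The proof of the bound in ordinary time uses nothing else about these sets.

\subsection{Boundary-layer system and reduced system}

Setting $\epsilon=0$ on the right of the last two lines of \eqref{eq:flow} gives
the boundary-layer flow of $(\delta_y,e_f)$, in the time $t/\epsilon$. Setting
$\delta_y$, $e_f$, $\hat v$ and $\dot u_s$ to zero in the first two lines gives
the unforced reduced flow of $(\delta_x,e_s)$. Their matrices are
\[
A^f:=\begin{bmatrix}I\\ C_{2f}\end{bmatrix}[\bar A_{22}\ \ L_{2f}],\qquad
A^s:=\begin{bmatrix}I\\ \bar C\end{bmatrix}[A_{11}^s\ \ A_{12}^s],\qquad
\text{where }\bar C:=\begin{bmatrix}C_{1s}\\0\end{bmatrix}.
\]
We denote the four blocks of $A^\star$ by $A_{11}^\star$, $A_{12}^\star$,
$A_{21}^\star$ and $A_{22}^\star$.

\section{Stability analysis}

The first hypothesis says that the protocols are uniformly globally
exponentially stable \citep{nesic}.

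\begin{ass}\label{ass}
For each $\star\in\{s,f\}$ there are a function $W_\star$ and constants
$\underline a_{W_\star},\overline a_{W_\star},M_\star>0$ and
$\lambda_\star\in[0,1)$ such that $W_\star(\kappa,\cdot)$ is
$M_\star$-Lipschitz and, for all $\kappa$, $e$ and $\tilde e$,
\[
\underline a_{W_\star}|e|\le W_\star(\kappa,e)\le\overline a_{W_\star}|e|,
\qquad
W_\star\big(\kappa+1,h_\star(\kappa,e,\tilde e)\big)
\le\lambda_\star W_\star(\kappa,e).
\]
\end{ass}

This is Assumption~1 of \citet{observer}, where the Lipschitz property is
stated in the equivalent form of local Lipschitz continuity with an
almost-everywhere gradient bound. As there, let
$L_\star:=M_\star|A_{22}^\star|/\underline a_{W_\star}$ and
$A_{H_\star}:=M_\star A_{21}^\star$.

\begin{con}\label{con}
For each $\star\in\{s,f\}$ there are a symmetric matrix $P_\star>0$ and
constants $a_{\rho_\star},\gamma_\star>0$ such that
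\begin{equation}\label{eq:lmi}
\begin{bmatrix}
P_\star A_{11}^\star+A_{11}^{\star\top}P_\star+a_{\rho_\star}I
 +A_{H_\star}^\top A_{H_\star} & P_\star A_{12}^\star\\
A_{12}^{\star\top}P_\star &
(a_{\rho_\star}\overline a_{W_\star}^2-\gamma_\star^2\underline a_{W_\star}^2)I
\end{bmatrix}\le0.
\end{equation}
\end{con}

Conditions~1 and~2 of \citet{observer} imply Condition~\ref{con}. They also ask
for minimal $\gamma_\star$ and add a positive semidefinite term to the slow
inequality, and we need neither.

The MATI bound of \citet{carnevale} is most conveniently written as an integral.
For $L\ge0$, $\gamma>0$ and $\lambda\in[0,1)$, with $1/0:=\infty$, let
\begin{equation}\label{eq:T}
T(L,\gamma,\lambda):=\int_\lambda^{1/\lambda}
\frac{d\sigma}{\gamma\sigma^2+2L\sigma+\gamma}.
\end{equation}
To recover the closed form used by \citet{observer}, substitute
$\sigma=(1+u)/(1-u)$. This gives
$T=2\int_0^{u_0}du/(\gamma+L+(\gamma-L)u^2)$ with $u_0=(1-\lambda)/(1+\lambda)$.
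For $L>0$, by the double-angle formulas, $T$ equals $\tan^{-1}(r_2)/(Lr_1)$,
$u_0/L$ or $\tanh^{-1}(r_2)/(Lr_1)$ according as $\gamma>L$, $\gamma=L$ or
$\gamma<L$. Here $r_1=|(\gamma/L)^2-1|^{1/2}$ and
$r_2=r_1(1-\lambda^2)/(1+\lambda^2+2\lambda\gamma/L)$. For $L=0$, it equals
$(\tan^{-1}(1/\lambda)-\tan^{-1}\lambda)/\gamma$.

Finally, let $\E$ be the set on which $\delta_x$, $e_s$, $\delta_y$ and $e_f$
vanish. The distance from $\xi$ to $\E$ is
$|\xi|_\E=|(\delta_x,e_s,\delta_y,e_f)|$.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} and Condition~\ref{con} hold, and fix
\[
0<\mati\le T(L_s,\gamma_s,\lambda_s),\qquad
0<T^*\le T(L_f,\gamma_f,\lambda_f).
\]
There are $k,\mu,\Gamma,\epsilon^*>0$ such that, for all
$\epsilon\in(0,\epsilon^*]$, $\miati\in(0,\mati]$ and $a\in(0,\frac12]$, every
solution of $\mathcal H$ with $u_s$ absolutely continuous and
$\dot u_s,v_1,v_2\in\mathcal L_\infty$ satisfies
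\begin{equation}\label{eq:main}
|\xi(t,j)|_\E\le k|\xi(0,0)|_\E\,e^{-\mu t}
+\Gamma\big(|\hat v(0,0)|+\|v_1\|_{(t,j)}+\|v_2\|_{(t,j)}
+\|\dot u_s\|_{(t,j)}\big)
\end{equation}
on its domain. Moreover, with $\beta:=1+1/\miati+1/(aT^*)$,
\begin{equation}\label{eq:hybrid}
e^{-\mu t}\le e^{2\mu}\,e^{-\mu(t+\epsilon j)/\beta}
\le e^{2\mu}\,e^{-\epsilon\mu(t+j)/\beta}
\end{equation}
on that domain, so the decay is also exponential in $t+j$.
\end{theorem}

\noindent\textbf{Proof:} Given in Appendix~\ref{app}.

\begin{remark}\label{rem:compare}
Theorem~1 of \citet{observer} assumes $\mati<T(L_s,\gamma_s,\lambda_s)$ and
$T^*\le T(L_f,\gamma_f,\lambda_f^*)$ for some $\lambda_f^*\in[\lambda_f,1)$.
Since $T$ decreases in $\lambda$, Theorem~\ref{thm} covers all these cases.
Their conclusion is printed as \eqref{eq:main} without the term $|\hat v(0,0)|$,
and with $e^{-\mu(t+j)}$ in place of $e^{-\mu t}$, the constants being chosen
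before $\epsilon$. Read literally, it is false on both counts
(Section~\ref{sec:examples}). Their argument derives an $\epsilon$-independent
rate only in $t$. It also bounds $\|\hat v_i\|$ by a multiple of $\|v_i\|$,
which presupposes such a bound for $\hat v_i(0,0)$. Under that proviso, for
instance when $\hat v(0,0)=0$, \eqref{eq:main} and \eqref{eq:hybrid} give
exactly their inequality, with the rate $\epsilon\mu/\beta$ in $t+j$.
\end{remark}

\begin{remark}
The term $|\hat v(0,0)|$ does not affect the ultimate bound. Suppose that an
output node is passed over in $n$ consecutive transmissions of its type $\star$.
Apply the corresponding $n$ maps $h_\star(\kappa,\cdot,\tilde e)$ to a unit
vector supported on that node. Its entries there survive, so
Assumption~\ref{ass} gives
$\underline a_{W_\star}\le\lambda_\star^n\overline a_{W_\star}$, which bounds
$n$. By \eqref{eq:clocks}, all initial entries of $\hat v$ have thus been
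overwritten by a time $t_1$ that depends neither on the solution nor on
$\epsilon$. Now apply \eqref{eq:main} once up to $t_1$ and once from $t_1$ on.
After enlarging $k$ and $\Gamma$, the term $\Gamma|\hat v(0,0)|$ may be replaced
by $k|\hat v(0,0)|e^{-\mu t}$.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

Two examples show that the corrections in Remark~\ref{rem:compare} are
necessary. In both, $u_s=0$, $v=0$, $\epsilon T^*\le\mati$, and the clocks start
at zero.

\begin{example}[Decay per jump]
Take any system as in Theorem~\ref{thm}. Start from $|\delta_x|=1$, with $e_s$,
$\delta_y$, $e_f$ and $\hat v$ zero. On $[0,\mati/2]$, the flow and jump sets
admit a solution with a fast transmission every $\epsilon aT^*$ time units and
no slow one. Suppose that, for all small $\epsilon$, it obeys
$|\xi(t,j)|_\E\le ke^{-\mu_\epsilon j}$ with $\mu_\epsilon>0$ and $k$
independent of $\epsilon$. By \eqref{eq:flow}, $|\dot\delta_x|$ is then bounded
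uniformly in $\epsilon$. As $\delta_x$ does not jump, $|\delta_x|\ge\frac12$ at
some time $t_0\in(0,\mati/2]$ independent of $\epsilon$. At that time
$j\ge t_0/(\epsilon aT^*)-1$ and $\mu_\epsilon j\le\ln(2k)$. Hence
$\mu_\epsilon=O(\epsilon)$, which is the order attained in \eqref{eq:hybrid}.
\end{example}

\begin{example}[Initially held noise]
Suppose $A_{13}^s\ne0$. This holds whenever $L_{2f}=0$ and $L_{1f}\ne0$, as in
the numerical example of \citet{observer}. Start in $\E$ with
$A_{13}^s\hat v(0,0)\ne0$. Then $\dot\delta_x(0,0)=A_{13}^s\hat v(0,0)\neq0$, so
the solution leaves $\E$. Without the term $|\hat v(0,0)|$, the right side of
\eqref{eq:main} would be identically zero.
\end{example}

\section{Conclusion}

The corrected DISS bound for the observer of \citet{observer} follows from one
Lyapunov function that never increases at transmissions. The MIATIs enter only
when ordinary time is converted into a number of jumps. We have not optimized
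the constants, and we do not claim that they improve on the numerical values of
\citet{observer} for a given MIATI.

\appendix
\section{Proof of Theorem~\ref{thm}}\label{app}

\subsection*{Reduced and boundary-layer systems}

One lemma serves both subsystems. It is the construction of \citet{carnevale},
with a slightly smaller gain and a square root.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass} and Condition~\ref{con} hold, let $\star\in\{s,f\}$,
and let $0<\bar\tau\le T(L_\star,\gamma_\star,\lambda_\star)$. There are
$\alpha,c_0>0$ and a smooth function $\psi:[0,\bar\tau]\to(0,\infty)$ such that
\[
N_\star(\delta,e,\tau,\kappa)
:=\big(\delta^\top P_\star\delta+\psi(\tau)W_\star(\kappa,e)^2\big)^{1/2}
\]
has the following properties.
\begin{enumerate}
\item[(i)] It does not increase under the reset \eqref{eq:reset} with $\delta$
fixed.
\item[(ii)] Along any absolutely continuous arc with
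$(\delta,e)'=A^\star(\delta,e)+r$, $\tau'=1$, $\tau\in[0,\bar\tau]$ and $\kappa$
constant, it is absolutely continuous and
$N_\star'\le-\alpha N_\star+c_0|r|$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscript $\star$. Choose $g\in(0,\gamma)$ with
$g^2>\gamma^2-a_\rho$. By \eqref{eq:T},
$T(L,g,\lambda)>T(L,\gamma,\lambda)\ge\bar\tau$, so $T(L,g,\theta)\ge\bar\tau$
for some $\theta\in(\lambda,1)$. The solution of
\[
\phi'=-(g\phi^2+2L\phi+g),\qquad \phi(0)=1/\theta,
\]
decreases and, by separation of variables, reaches $\theta$ at time
$T(L,g,\theta)$. Thus $\phi\ge\theta$ on $[0,\bar\tau]$. Put $\psi:=g\phi$.
Item (i) follows from Assumption~\ref{ass}, because
$\phi(0)\lambda^2\le\theta\le\phi(\tau)$.

For (ii), let $m:=|A_H\delta|$. Evaluating \eqref{eq:lmi} at $(\delta,e)$ and
using Assumption~\ref{ass}, we get
\begin{align*}
(\delta^\top P\delta)'&\le-a_\rho|\delta|^2-m^2+(\gamma^2-a_\rho)W^2
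  +2|P\delta||r|,\\
W'&\le M|e'|\le m+LW+M|r|.
\end{align*}
Since $\psi'=-\psi^2-2L\psi-g^2$, it follows that
\[
(N^2)'\le-a_\rho|\delta|^2-(a_\rho+g^2-\gamma^2)W^2-(m-\psi W)^2
+2(|P\delta|+\psi MW)|r|.
\]
The right side is at most $-2\alpha N^2+2c_0N|r|$ for suitable $\alpha,c_0>0$.
Now $N$ is absolutely continuous, being the Euclidean norm of
$(P^{1/2}\delta,\psi^{1/2}W)$. Where $N>0$, divide by $2N$. At almost every time
where $N=0$, we have $N'=0$, and (ii) holds trivially.
\end{proof}

\subsection*{Overall SPNCS}

Take $N_s$ and $N_f$ from Lemma~\ref{lem}, with $\bar\tau=\mati$ and
$\bar\tau=T^*$ respectively, and with a common $\alpha\le1$. Assume
$\epsilon\le\min\{1,\mati/T^*\}$, so that \eqref{eq:clocks} holds. We write
$X\lesssim Y$ if $X\le CY$ for a constant $C>0$ that does not depend on
$\epsilon$, $\miati$, $a$, the solution or the time.

Fix a solution and a point $(t,j)$ of its domain, and consider the solution only
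up to $(t,j)$. Define the \emph{constant}
\[
w:=|\hat v(0,0)|+\|v_1\|_{(t,j)}+\|v_2\|_{(t,j)}+\|\dot u_s\|_{(t,j)}.
\]
Every entry of $\hat v$ is an initial value or a sample of $v$, so
$|\hat v|\lesssim w$. Let
\[
\eta:=\delta_y+J\hat v,\qquad
p:=N_s(\delta_x,e_s,\tau_s,\kappa_s),\qquad
q:=N_f(\eta,e_f,\tau_f,\kappa_f).
\]
Up to constant factors, $p$ is $|(\delta_x,e_s)|$ and $q$ is $|(\eta,e_f)|$.

\medskip\noindent\textbf{Flows.}
Substituting $\delta_y=\eta-J\hat v$ in \eqref{eq:flow} gives, almost everywhere,
\begin{align*}
(\dot\delta_x,\dot e_s)&=A^s(\delta_x,e_s)+r_s, & |r_s|&\lesssim q+w,\\
\epsilon(\dot\eta,\dot e_f)&=A^f(\eta,e_f)+r_f, & |r_f|&\lesssim w+\epsilon(p+q).
\end{align*}
Apply Lemma~\ref{lem}(ii) to the first line in the time $t$, and to the second
in the time $t/\epsilon$. Together with $\dot W_s\le M_s|\dot e_s|$, this yields,
for some constant $R>0$,
\[
\dot p+\alpha p\lesssim q+w,\qquad
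\dot q+\frac{\alpha}{\epsilon}(q-Rw)\lesssim p+q,\qquad
\dot W_s\lesssim p+q+w.
\]
Let $y:=\max\{q-Rw,0\}$, so that $y\le q\le y+Rw$. At almost every time, either
$y>0$ and $\dot y=\dot q$, or $y=\dot y=0$. Hence
\begin{equation}\label{eq:three}
\dot p+\alpha p\lesssim y+w,\qquad
\dot y+\frac{\alpha}{\epsilon}y\lesssim p+y+w,\qquad
\dot W_s\lesssim p+y+w.
\end{equation}

\medskip\noindent\textbf{Jumps.}
By \eqref{eq:jump}, $\eta^+=\eta-H_e(e_s^+-e_s)$ at every transmission. A fast
transmission therefore leaves $\eta$, $p$ and $W_s$ unchanged, and $y^+\le y$ by
Lemma~\ref{lem}(i). At a slow transmission, $p^+\le p$ by Lemma~\ref{lem}(i), and
$W_s^+\le\lambda_sW_s$ gives the key estimate
\[
|e_s^+-e_s|\le\frac{W_s+W_s^+}{\underline a_{W_s}}\le b_0\,(W_s-W_s^+),
\qquad b_0:=\frac{1+\lambda_s}{(1-\lambda_s)\underline a_{W_s}}.
\]
The only argument of $N_f$ that changes is $\eta$. By the triangle inequality,
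with $b:=b_0|P_f^{1/2}H_e|$,
\[
y^+-y\le|q^+-q|\le|P_f^{1/2}(\eta^+-\eta)|\le b\,(W_s-W_s^+).
\]
Thus neither $p$ nor $Q:=y+bW_s$ increases at any transmission.

\medskip\noindent\textbf{The Lyapunov function.}
By \eqref{eq:three} and $W_s\lesssim p$, there is a constant $c\ge1$ such that
\[
\dot p\le-\alpha p+c(y+w),\qquad
\dot Q\le-\frac{\alpha}{\epsilon}y+c(p+y+w),\qquad Q\le y+cp.
\]
Set
\[
d:=\frac{\alpha}{2c},\qquad U:=p+dQ,\qquad \epsilon^*:=\min\{d^2,\mati/T^*\}.
\]
Then $p+dy\le U\le2(p+y)$. For $\epsilon\le\epsilon^*$ we have
$d\alpha/\epsilon\ge2c$, and so
\[
\dot U\le-\frac\alpha2p-\Big(c-\frac\alpha2\Big)y+\Big(c+\frac\alpha2\Big)w
\le-\frac\alpha2(p+y)+2cw\le-\frac\alpha4U+2cw.
\]
Since $U$ does not increase at jumps, integration gives
\[
U(t,j)\le e^{-\alpha t/4}\,U(0,0)+8cw/\alpha.
\]
As $|\xi|_\E\lesssim U+w$ and $U\lesssim|\xi|_\E+w$, this proves
\eqref{eq:main} with $\mu=\alpha/4$.

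Finally, slow transmissions are at least $\miati$ apart and fast ones at least
$\epsilon aT^*$ apart. Hence $j\le2+t/\miati+t/(\epsilon aT^*)$. Because
$\epsilon\le1$, we get $\epsilon(t+j)\le t+\epsilon j\le2+\beta t$, and
\eqref{eq:hybrid} follows since $\beta\ge1$.\qed

\end{document}
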